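\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{Nearly Two Thirds of the Maximin Share in Budget-Feasible Allocation with Many Agents and No Bulky Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In budget-feasible allocation, indivisible items have sizes, and each agent must receive a bundle that fits her budget. We study the maximin share (MMS) when both the budgets and the additive valuations differ across agents. The best guarantees known for a large number of agents are $1/2$ for existence and $2/5$ in polynomial time. We show that for every fixed $\epsilon>0$ and sufficiently many agents, a $(2/3-\epsilon)$-MMS allocation exists and can be found in expected polynomial time, provided that no item is bulky. An item is bulky if, for some agent who can afford it, it takes more than half of her budget and is worth more than a quarter of her share. On the same class of instances, no polynomial-time algorithm beats $2/3$ unless $\mathsf{NP}=\mathsf{RP}$. It follows that without bulky items an absolute constant above $1/2$ is achievable for every number of agents. With bulky items and many agents, we obtain $2/3-\epsilon$ if each budget may be exceeded by one item.
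\end{abstract}

\section{Introduction}

Suppose that projects are to be divided among firms of different capacities. Every project requires a known amount of work, the firms disagree about how profitable the projects are, and no firm can accept more work than its capacity. This is the budget-feasible allocation problem of Wu, Li and Gan~\cite{WLG}. Gan, Li and Wu~\cite{GLW} began its algorithmic study by computing allocations that are approximately envy-free up to one item (EF1). Among the directions they left open were exact EF1, Pareto optimality, and maximin share fairness.

Exact EF1 allocations can now be computed in polynomial time~\cite{HMZ,LT}, and EF1 is known to conflict with Pareto optimality~\cite{GGT}. The maximin share is much less understood. It is the value an agent can secure by forming $n$ disjoint bundles within her budget and receiving the worst one. Hummel~\cite{Hum} proved that every agent can get $1/2$ of this share, and $2/5$ of it in polynomial time. In the other direction, beating $2/3$ is NP-hard even for identical agents~\cite{LD}.

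The factor $1/2$ has a simple cause. Without budgets, an agent whose planned bundles have been partly taken by others can merge the remains. With budgets, the others may have taken exactly the small and valuable items, and the remains no longer fit together. We therefore ask:

\begin{quote}
{\em Can agents with different budgets and valuations be guaranteed a constant above $1/2$? Can an efficient algorithm reach the limit $2/3$ that already applies to identical agents?}
\end{quote}

\subsection{Main Results and Techniques}

Let $\mu_i$ be the maximin share of agent $i$ and $B_i$ her budget. An item is \emph{bulky} if, for some $i$, its size lies in $(B_i/2,B_i]$ and its value to $i$ exceeds $\mu_i/4$. In particular, nothing is bulky if the budget-to-size ratio $\kappa$ of~\cite{GLW} is at least $2$, however valuable the items are.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is $n_0$ such that every instance with at least $n_0$ agents and no bulky items has a budget-feasible $(2/3-\epsilon)$-MMS allocation. For fixed $\epsilon$, a zero-error randomized algorithm finds one in expected polynomial time.
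\end{theorem}

The hardness of beating $2/3$ holds on this class, so the theorem determines its polynomial-time threshold. We also show that, unlike in the unconstrained setting, the best existential guarantee does not tend to $1$. Section~\ref{sec:cons} gives two consequences: a guarantee above $1/2$ for all $n$ without bulky items, and $2/3-\epsilon$ for many agents and arbitrary items if budgets may be exceeded by one item. We do not settle the case of bulky items with exact budgets, and our $n_0$ is very large.

The proof starts by letting each agent draw one of her $n$ bundles at random. Every item is then requested at most once in expectation, but there is no spare capacity for resolving conflicts. Aiming at $2/3$ creates some, because any item worth at most $1/3$ can sometimes be left out. The only items that remain congested are those worth more than $1/3$ to almost everybody. We account for these exactly, as \emph{positions} consisting of one item or two. If there are $k$ positions too few, the shortage must be covered by \emph{helpers}, who are served with less than a full position. When $k$ is large, random helpers suffice. When $k$ is bounded, we select compatible helpers from the agents with the smallest budgets by a Ramsey-type argument. Because sizes are common, any agent whom these helpers seriously harm could have been a helper herself.

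\subsection{Related Work}

The maximin share is due to Budish~\cite{Bud}. Under budgets, Li and Deng~\cite{LD} obtained the ratio $1/3$, which Hummel~\cite{Hum} improved as described above. The ratio $2/3$ is known for a single common cardinality constraint~\cite{HH}. For identical agents the problem is the bottleneck multiple knapsack problem with equal capacities, for which Chen et al.~\cite{Chen} give a $(2/3-\epsilon)$-approximation. These two results hold for all $n$, and the latter allows bulky items. Without budgets, Feige and Grinberg~\cite{FG} and Lin et al.~\cite{Lin} showed that the achievable ratio tends to $1$ as $n$ grows.

We adapt several classical ideas: linear grouping~\cite{KK}, iterative relaxation~\cite{LRS}, energy-increment regularization~\cite{FK}, and contention resolution~\cite{FV}.

\section{Preliminaries}

There are a set $N$ of $n$ agents and a set $M$ of items. Item $g$ has size $s_g\ge0$. Agent $i$ has a budget $B_i$ and a nonnegative additive valuation $v_i$. A bundle $P$ is \emph{feasible} for $i$ if $s(P)=\sum_{g\in P}s_g\le B_i$. A budget-feasible allocation gives the agents disjoint feasible bundles, and may leave items unallocated. We may assume $v_i(g)=0$ whenever $s_g>B_i$.

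\begin{definition}[$\alpha$-MMS]
The share $\mu_i$ is the maximum of $\min_j v_i(P_j)$ over disjoint bundles $P_1,\dots,P_n$ feasible for $i$. An allocation is $\alpha$-MMS if every agent $i$ receives value at least $\alpha\mu_i$.
\end{definition}

A \emph{family} is a finite list of sets with nonnegative weights. Its \emph{mass} is the total weight, and its \emph{load} on an item is the total weight of the sets containing that item. Given one family for each agent, the \emph{average load} is the sum of their loads divided by $n$.

For numbers $u_g\in[0,1]$ with sum $u$, there is a family of two-item sets with mass $\lfloor u/2\rfloor$ and loads at most $u_g$. To obtain it, lay out intervals of lengths $u_g$ on a line, and pair each point $t\in[0,\lfloor u/2\rfloor)$ with $t+\lfloor u/2\rfloor$. We call this a \emph{pair family} for $(u_g)$.

\section{Warm Up}

We first record two limits. Both use equal budgets and items of at most half the budget.

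\begin{proposition}[Li and Deng~\cite{LD}]
Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm guarantees a ratio above $2/3$, even with at least $n_0$ agents, for any fixed $n_0$, and no bulky items.
\end{proposition}
\begin{proof}
Take a \textsc{3-Partition} instance with $3n$ sizes in $(B/4,B/2)$ summing to $nB$. Let all values be $1$ and all budgets be $B$. In a yes-instance every share is $3$, and an allocation with ratio above $2/3$ is a $3$-partition.
\end{proof}

\begin{proposition}
For every even $n$, some instance without bulky items has no $\alpha$-MMS allocation with $\alpha>10/11$.
\end{proposition}
\begin{proof}
Let all budgets be $16$, and take $n$ copies of each of the following items.
\begin{center}
\begin{tabular}{c|ccccc}
\hline
item & $x$ & $y$ & $p$ & $q$ & $r$\\ \hline
size & 4 & 5 & 8 & 6 & 7\\
value to agent $1$ & 3 & 4 & 0 & 0 & 4\\
value to the others & 3 & 4 & 5 & 3 & 0\\ \hline
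\end{tabular}
\end{center}
Agent $1$ can form $n$ bundles $xyr$. The others can form $n/2$ bundles $xxp$ and $n/2$ bundles $yyq$. So all shares are at least $11$. Every feasible bundle of value at least $11$ contains at least two items of types $x$ and $y$. If everybody gets such a bundle, everybody therefore has exactly two. Agent $1$ must then have $xy$, and every other agent has $xx$ or $yy$. This is impossible because the number of items of type $x$ is even.
\end{proof}

\section{Fractional Requests}

Assume $\epsilon\le1/2$ and let $\theta=1/\lceil12/\epsilon\rceil$. In this section all item values are at most $1$.

\begin{definition}[Request]
A $(\sigma,\beta)$-request of agent $i$ is a sum $y=y^0+y^1+\dots+y^r$ of nonnegative vectors indexed by $M$. The \emph{loose part} $y^0$ is supported on items with $v_i(g)\le\theta$. The \emph{slots} $y^1,\dots,y^r$ are probability vectors. We require
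\[
s\cdot y^0+\sum_{j\ge1}\max_{g\in\supp y^j}s_g\le\sigma,
\qquad
v_i\cdot y^0+\sum_{j\ge1}\min_{g\in\supp y^j}v_i(g)\ge\beta .
\]
A $(B_i,2/3-6\theta)$-request is \emph{good}. The agent \emph{holds} an item if its unit vector is one of her slots.
\end{definition}

\subsection{Rounding, Spreading and Sampling}

\begin{lemma}\label{lem:round}
Given $(\sigma_i,\beta_i)$-requests whose sum is at most $1$ on every item, we can find in polynomial time disjoint bundles of sizes at most $\sigma_i$ and values at least $\beta_i-4\theta$.
\end{lemma}
\begin{proof}
Use a variable in $[0,1]$ for each slot or loose part and each item in its support. Require that each item is used at most once, that each slot has total $1$, and that each loose part has at most its original size and at least its original value. This system is feasible.

Take a vertex and fix its integral variables. If a remaining loose part has at most four fractional variables, set them to zero, delete its two constraints, and repeat. This costs that part at most $4\theta$ in value and does not increase its size.

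Such a part exists as long as any loose part remains. Otherwise, let each fractional variable give half a token to its item and half to its slot or loose part. Every tight item or slot constraint involving a fractional variable involves at least two, and so gets a full token. Every loose part gets at least $5/2$ tokens for its two constraints. There would be more fractional variables than tight constraints on them, which is impossible at a vertex. When only slots remain, the system is a bipartite matching polytope and has an integral point.
\end{proof}

The next lemma replaces sets by requests with small entries. Let $A(\gamma)=36/(\theta^3\gamma)$ and $A_0=A(1/2)$.

\begin{lemma}[Spreading]\label{lem:spread}
Let $Z\subseteq M$ and $\gamma\in(0,1)$. Consider a family with weights $x_F$, mass $m>0$ and load vector $\ell$, whose sets satisfy $v_i(F)\le2$. After discarding sets of mass at most $\gamma m$, we can give every set $F$ an $(s(F),v_i(F)-3\theta)$-request $y_F$ such that
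\[
\sum_Fx_Fy_F\le\ell,\qquad y_F\le \frac{A(\gamma)}{m}\,\ell,\qquad v_i\cdot y_F\le3 .
\]
The request has one slot for each $g\in F$ with $v_i(g)>\theta$. The items of this slot are worth more than $\theta$, and they lie in $Z$ exactly when $g$ does.
\end{lemma}
\begin{proof}
Split each set into at most $3/\theta$ pieces: its single items worth more than $\theta$, and the possibly empty rest. Pieces inherit the weight of their set. Classify them by type (single in $Z$, single outside $Z$, or rest) and by value, in intervals of length $\theta^2$. There are $c=6/\theta^2$ classes. Let $d=\gamma m/(2c)$.

A piece of weight at least $d$ is represented by its own indicator vector. In each class, lay out the other pieces from $0$ in increasing order of size, as intervals whose lengths are their weights. Discard a set if one of its pieces starts before $d$. This discards mass less than $2d$ per class. For a surviving piece, choose $t$ uniformly in its interval and $t'$ uniformly in $[t-d,t]$. Represent it by the expected indicator vector of the piece at $t'$.

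Let $y_F$ be the sum of the representatives of the pieces of $F$. Each piece is replaced by pieces of the same class that are no larger, which gives the bounds on size and value. Summed over the surviving pieces with their weights, the density of $t'$ is at most $1$, which gives the first inequality. Each representative is at most $\ell/d$, which gives the second.
\end{proof}

We often need only one request from a family. Taking $\gamma=1/2$ gives a request that is at most $A_0\ell/m$. We call it a \emph{thin request} from the family.

\begin{lemma}[Sampling]\label{lem:sample}
For every $\gamma\le1/3$ there is $b=b(\gamma,\theta)\in(0,1/2]$ such that the following holds for $n\ge1/b$. Distribute $n$ tickets to the agents by a uniformly random bijection. Agent $i$ with ticket $t$ then independently draws a vector $Y_{it}$, which is either zero or a request from Lemma~\ref{lem:spread} with entries at most $b$. Suppose that $\lambda_g=\frac1n\sum_{i,t}\E\,Y_{it}(g)\le1$ for every $g$.

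We can let some requests fail, and modify the others, so that the total on each item $g$ is at most $\lambda_g+3\gamma$. A modification loses at most $\theta$ in value and does not increase the size bound or any support. Given an agent's ticket and draw, her request fails with probability at most $\gamma$.
\end{lemma}
\begin{proof}
Call $g$ overloaded if the drawn vectors sum to more than $\lambda_g+\gamma$ on it. Condition on the ticket and draw of one agent, and let $H$ be the contribution of the others to $g$. Then
\[
\E H\le\frac n{n-1}\lambda_g,\qquad \E H^2\le b\,\E H+\frac{n-1}{n-2}(\E H)^2 .
\]
By Chebyshev's inequality, $g$ is overloaded with conditional probability $O(b/\gamma^2)$.

Let her request $y$ fail if $\sum_{g\text{ overloaded}}v_i(g)y(g)>\theta\gamma$. Since $v_i\cdot y\le3$, this has probability $O(b/(\theta\gamma^3))$, which is at most $\gamma$ for small $b$. In every other request, set the overloaded coordinates to zero. The loose part loses at most $\theta$ in value. Each slot loses mass at most $\gamma$, and we rescale it to mass $1$. The total on $g$ is now at most $(\lambda_g+\gamma)/(1-\gamma)\le\lambda_g+3\gamma$.
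\end{proof}

\subsection{Selecting a Few Compatible Agents}

Sampling is of no use when an agent has only a bounded number $r$ of relevant bundles. In that situation we exploit the freedom to choose which $r$ agents to serve.

\begin{lemma}\label{lem:select}
For every $r$ there is $n_1=n_1(r,\theta)$ with the following property. Suppose that each of $n_1$ agents $w$ has disjoint feasible bundles $P_{w,1},\dots,P_{w,r}$ with values in $[1-4\theta,2]$. Suppose also that each $P_{w,j}$ has a \emph{core} $Q_{w,j}\subseteq P_{w,j}$ of at most $3/\theta$ items, containing all its items worth more than $\theta$ to $w$. Then there are distinct agents $w_1,\dots,w_r$ with good requests such that:
\begin{itemize}
\item the slots of $w_j$ are unit vectors of items of $Q_{w_j,j}$, and these items occur in no other request;
\item each loose part is supported on the non-core items of its agent's bundles, and the loose parts sum to at most $1-\theta$ on every item.
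\end{itemize}
\end{lemma}
\begin{proof}
We repeatedly pass to subsets of the agents, which stay as large as we wish if $n_1$ is large enough.

\paragraph{Cores.}
By the sunflower lemma~\cite{ER}, we may assume that the sets $\bigcup_jQ_{w,j}$ consist of a common kernel and pairwise disjoint petals. By the pigeonhole principle, we may assume that each kernel item has the same index $j$ for all agents, and that $J=\{j:v_w(Q_{w,j})<1/3\}$ is the same for all agents. Cores of distinct agents with distinct indices are then disjoint.

Let $F_{w,j}=P_{w,j}\setminus Q_{w,j}$. These sets avoid the kernel. Let $E_{w,j}=F_{w,j}$ for $j\notin J$, and $E_{w,j}=\bigcup_{l\in J}F_{w,l}$ for $j\in J$. The agent in role $j$ aims at a fraction $d_j$ of $E_{w,j}$:
\begin{itemize}
\item if $j\notin J$, then $d_j=1/2$ and she keeps her core;
\item if $J=\{j\}$, then $d_j=2/3$ and she keeps her core;
\item if $j\in J$ and $|J|\ge2$, then $d_j=1/|J|$ and she gives up her core.
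\end{itemize}
In each case the aim has size at most $B_w$ and value at least $2/3-4\theta$.

\paragraph{Regularization.}
Let $\phi_w$ be the measure with $\phi_w(g)=v_w(g)+s_g/B_w$ on $\bigcup_jF_{w,j}$ and zero elsewhere, where $0/0=0$. Its total is at most $3r$. Let $\tau=\theta/(24r^3)$ and $V=18r^2/\tau^2$. For a measure $\nu$ on $M$ of total at most $V$, call a set $W$ of agents $\nu$-regular if, for all $l$ and all $h:M\to[-1,1]$, the quantity $\sum_{g\in E_{w,l}}h(g)\nu(g)$ has variance at most $\tau^2$ for uniform $w\in W$.

Every set of agents has a $\nu$-regular subset whose density is bounded below in terms of $r$ and $\theta$. To see this, consider the mean of the vectors $(\one_{E_{w,l}})_l$ in $L^2(\nu)^r$. Its squared norm is at most $rV$. If some $h,l$ violate regularity, split the agents according to whether their quantity exceeds its average. Both parts have density at least $\tau^2/(8V^2)$, and their mean vectors are at distance at least $\tau^2/(4V^{3/2})$ from the old mean. So in one part the squared norm of the mean rises by a fixed positive amount. This can happen only boundedly often.

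Start from $\nu=0$ and repeat the following. Pass to a $\nu$-regular subset $W$, let $\bar\phi$ be the average of $\phi_w$ over $W$, and put $\nu'=\nu+\bar\phi/\tau$. Call $g$ \emph{public} for $w$ if $\phi_w(g)\le\nu(g)$, \emph{private} if $\phi_w(g)>\nu'(g)$, and \emph{intermediate} otherwise. Stop if the intermediate items have $\phi_w$-measure at most $\tau$ on average. Otherwise keep the agents for whom this measure is at least $\tau/2$, who have density at least $\tau/(6r)$, and replace $\nu$ by $\nu'$. Each replacement increases the public measure of every remaining agent by at least $\tau/2$. So there are at most $6r/\tau$ replacements, and $\nu(M)\le V$ throughout.

\paragraph{Sharing an item.}
Choose $w_1,\dots,w_r$ independently and uniformly from the final $W$. Role $j$ is \emph{present} at $g$ if $g\in E_{w_j,j}$. We divide $g$, using only the set of present roles, so that role $j$ gets exactly $d_j$ in expectation given that it is present. It suffices to achieve at least $d_j$ and then scale down.

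Let $H$ be the number of present roles outside $J$, and let $x=\E H$. Let $q$ be the probability that a given role in $J$ is present, with $q=0$ if $J=\emptyset$. Since an agent's bundles are disjoint, $x+q\le1$. The present roles outside $J$ split the item equally, except that they split only half of it if $|J|=1$ and the role in $J$ is present. By Jensen's inequality, each gets at least $(1-q/2)/(1+x)\ge1/2$ in conditional expectation. Scale these amounts to have conditional expectation exactly $1/2$. The present roles in $J$ split the remainder equally.

If $|J|=1$, the expected remainder given that this role is present is $1-\frac{x/4}{1-q/2}\ge3/4$. If $|J|\ge2$, the roles in $J$ together get, in expectation, at least
\[
(1-x/2)\bigl(1-(1-q)^2\bigr)\ge q(1-x/2)(1+x)\ge q .
\]
By symmetry, each gets at least $1/|J|$ in conditional expectation.

\paragraph{The requests.}
Give $w_j$ the above amount of each of her public items, exactly $d_j$ of each private item in $E_{w_j,j}$, and nothing else. Then set her amount to zero on the private items and petals of the other chosen agents. Call the resulting vector $y_j$. These vectors sum to at most $1$ and vanish on all the chosen agents' cores.

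Let $f$ be $v_{w_j}$ or $s/B_{w_j}$. We bound the error $|f\cdot y_j-d_jf(E_{w_j,j})|$. Condition on $w_j$ and consider the contribution of the public items before any amount is set to zero. Its expectation is exactly the desired one. As a function of one other agent $w_l$, it is a constant plus $\sum_{g\in E_{w_l,l}}h(g)\nu(g)$ with $|h|\le1$. By regularity and the Efron--Stein inequality~\cite{ES}, its variance is at most $r\tau^2$.

Intermediate items contribute at most $\tau$ to the expected error. The private items of any agent have $\bar\phi$-measure at most $3r\tau$, and a random petal has expected $\phi_{w_j}$-measure at most $3r/|W|$. For $|W|\ge3/\tau$, the expected error is therefore at most $6r^2\tau$. With probability at least $1/2$, all $2r$ errors are at most $\theta$. If also $|W|>r^2$, the agents are distinct with probability more than $1/2$.

Fix an outcome with both properties. Use $(1-\theta)y_j$ as the loose part, together with the core when it is kept. The value is at least $(1-\theta)(2/3-5\theta)\ge2/3-6\theta$. If the core is kept, then $y_j\le\one_{F_{w_j,j}}$ and the request fits. Otherwise its size is at most $(1-\theta)(1+\theta)B_{w_j}$.
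\end{proof}

For fixed $r$ and $\theta$, these requests can be found by enumerating the agents and the held items, and solving a linear program for the loose parts.

\section{Computing a $(2/3-\epsilon)$-MMS Allocation}

We now prove Theorem~\ref{thm:main}. Throughout, $O(\cdot)$ hides only absolute constants, and $n$ is large compared with all parameters that are bounded in terms of $\epsilon$.

\subsection{Targets and Trims}

An agent has $\mu_i=0$ exactly when she values fewer than $n$ items. We let such an agent value only $n$ new items of size zero, which are discarded at the end. So assume $\mu_i>0$.

We maintain a guess $\hat\mu_i$, initially $v_i(M)$. Consider the linear program that maximizes the mass of a family of feasible bundles of value at least $\hat\mu_i$, subject to loads at most $1$. If $\hat\mu_i\le\mu_i$, its optimum is at least $n$. Given item prices, a knapsack dynamic program over rounded values and prices finds a feasible bundle of value at least $(1-\theta)\hat\mu_i$ whose price is within a factor $1+1/n^2$ of the cheapest bundle in the program. Standard fractional packing~\cite{PST} therefore either shows $\hat\mu_i>\mu_i$, or finds a family of mass $n-1$ with loads at most $1$ and values at least $t_i=(1-\theta)\hat\mu_i$.

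Whenever we learn that $\hat\mu_i>\mu_i$, we multiply the guess by $1-\theta$ and restart. There are polynomially many restarts, and always $t_i\ge(1-\theta)^2\mu_i$.

Replace each $v_i(g)$ by $\min\{v_i(g)/t_i,1\}$. Shrink each set in the family to be inclusion-minimal with value at least $1$, so its value is below $2$. We call these sets the \emph{bundles of agent $i$}, and denote their load by $\ell_i$. By Lemma~\ref{lem:round}, it suffices to give every agent a good request, with total at most $1$ on each item, because
\[
(2/3-10\theta)(1-\theta)^2\ge2/3-\epsilon .
\]

An item is \emph{large} for $i$ if $v_i(g)>1/3$. Since $t_i\ge3\mu_i/4$ and nothing is bulky, a large item has size at most $B_i/2$. Hence any two large items form a good request.

A bundle has at most three large items. If it has a non-large item, its value is below $4/3$ by minimality. Next-fit packing then divides its non-large items into seven possibly empty \emph{parts}, each of value at most $1/3$. The seven \emph{trims} of the bundle are obtained by deleting one part. Each has value at least $2/3$ and receives a seventh of the bundle's weight.

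\subsection{Positions}

Let $C=7/\theta$ and $R=c_0CA_0$, where $c_0$ is a sufficiently large absolute integer. We use the following observation. Given at most $6n$ nonnegative numbers $u_j$, an integer $R'\ge1$ and $t_0>0$, there is $t\in[t_0(12R')^{-12R'},t_0]$ with
\begin{equation}\label{eq:gap}
\sum_{j:\,u_j\le t}u_j\le tn/R' .
\end{equation}
Indeed, consider the intervals $(t/(12R'),t]$ for $t=t_0(12R')^{-l}$ and $0\le l<12R'$. One of them contains at most $n/(2R')$ of the numbers, and its right endpoint works.

\paragraph{Popular items.}
Let $p_g=\frac1n\sum_{i:\,g\text{ large for }i}\ell_i(g)$. Since $\sum_gp_g\le3n$, at most $6n$ items have $p_g\ge1/2$. Apply~\eqref{eq:gap} to their numbers $1-p_g$, with $t_0=\theta$ and $R'=R^2(12R)^{12R}$, and call the result $\delta$. Let $Z=\{g:p_g\ge1-\delta\}$. A trim omits each non-large item with probability $1/7$. So the average load of the trims on any $g\notin Z$ is at most
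\begin{equation}\label{eq:slack}
6/7+p_g/7\le1-\delta/7 .
\end{equation}

\paragraph{Anchors and kinds.}
A bundle of $i$ is \emph{anchored} at $z$ if $z$ is its only item in $Z$ and is large for $i$. Let $a_{iz}$ be the mass of these bundles, and let $\pi_z=\frac1n\sum_ia_{iz}$. Apply~\eqref{eq:gap} to the numbers $1-\pi_z$ for $z\in Z$, with $t_0=\delta/R$ and $R'=R$, and call the result $\eta$. Put $\xi=\eta/R$ and $\gamma=\xi^2/R$. Our choices give
\begin{equation}\label{eq:reject}
\sum_{z\in Z}(1-p_z)\le\xi n,\qquad\sum_{z:\,\pi_z\ge1-\eta}(1-\pi_z)\le\xi n .
\end{equation}

Divide the large items of agent $i$ into at most $C$ \emph{kinds}, so that within a kind the values differ by at most $\theta$ and the sizes by at most $B_i/14$. The mass of a kind is the mass of her bundles anchored in it. Write $m_i(z)$ for the mass of the kind containing $z$.

Let $K_0=A(\gamma)/b(\gamma,\theta)$, so that $K_0\ge A_0/\gamma$, and let $K_{j+1}=(CK_j/\gamma)^3$. For some $j\le2C/\eta$, at most $\eta n/2$ agents have a kind with mass in $(K_j,K_{j+1})$. Fix this $j$ and write
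\[
K=K_j,\qquad X=CK/\gamma,\qquad L=X^3 .
\]
A kind is \emph{abundant} if its mass is at least $L$. All these parameters take finitely many possible values for a given $\epsilon$.

\paragraph{The shortage.}
Let $S$ consist of the $z\in Z$ with $\frac1n\sum_{i:\,m_i(z)\ge L}a_{iz}\ge1-\eta$, and let $T=Z\setminus S$. If $|S|+|T|/2>n$, remove items from $T$, and then from $S$, until equality holds. The removed items remain in $Z$. A \emph{position} is one item of $S$ or two items of $T$.

Let $\omega$ be the additive function that equals $1$ on $S$, $1/2$ on $T$, and $0$ elsewhere. The \emph{shortage} is $k=n-\omega(M)\ge0$, and the \emph{gain} of a set $P$ is $1-\omega(P)$.

When $k\ge X$, we construct a \emph{helper family} for each agent. In this case $Z=S\cup T$. Her bundles have total weighted gain at least $(n-1)-\omega(M)=k-1$. A bundle of positive gain either avoids $Z$ or meets it in a single item $z\in T$. We treat these bundles as follows.
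\begin{itemize}
\item If the bundle avoids $Z$, or is anchored in a kind of mass more than $K$, take its trims.
\item If $z$ is not large for her, take the bundle without $z$, at half its weight.
\item If it is anchored in a kind of mass at most $K$, ignore it.
\end{itemize}
The first two operations preserve weighted gain, and the third loses at most $CK/2$. Scale the family down to have weighted gain exactly $k'=k-CK\ge(1-\gamma)k$.

Every helper set is feasible, has value at least $2/3$, and has gain $1$ or $1/2$. By the choice of $K$, the average load $\alpha_z$ of the helper families on $z\in T$ satisfies
\begin{equation}\label{eq:alpha}
\alpha_z\le1-\eta/2 .
\end{equation}
Bound~\eqref{eq:slack} also holds for the helper families together with the trims anchored in $S$. These come from different bundles, and they retain each non-large item with at most $6/7$ of its weight.

\subsection{A Linear Shortage}

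\begin{lemma}\label{lem:linear}
If $k\ge n/100$, all agents can be given good requests with total at most $1$ on every item.
\end{lemma}
\begin{proof}
We first create spare capacity on $Z$. Let $\rho=1+\eta/2$ and $a=\sum_{z\in T}\alpha_z\le2k'$. In each helper family, multiply the weights of the sets of gain $1/2$ by $\rho$, and the other weights by $2\rho$. The mass becomes $2\rho k'$. Scale it down to $\rho(k'+a/2)$.

Next add the agent's trims anchored in $S$. Also add a common pair family for $(1-\rho\alpha_z)_{z\in T}$, omitting the pairs with an item that is not large for her. These numbers are nonnegative by~\eqref{eq:alpha}. The average load on $Z$ is at most $1$. If no pair were omitted and $a_{iz}=1$ held on $S$, every agent would have the same mass
\[
n'\ge\rho(k'+a/2)+|S|+\frac{|T|-\rho a}2-1=n+\rho k'-k-1\ge(1+\eta/300)n .
\]
Each agent's deficit relative to $n'$ is less than $n-1$, and by~\eqref{eq:reject} the average deficit is at most $2\xi n$. Fill her deficit with a multiple of the family of all her trims, and scale the result to mass $n-1$. All loads are now at most $6$. The average load on $Z$ is at most $(1+3\xi)/(1+\eta/300)\le1-\xi$.

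Mix this family, with coefficient $\delta/100$, with the family of all her trims. By~\eqref{eq:slack}, the mixture has average load at most $1-\delta\xi/100$ on every item. Spread it with parameter $\gamma$. Let each agent draw a set in proportion to its weight, ignoring her ticket, and apply Lemma~\ref{lem:sample}. With probability at least $1/2$, at most $4\gamma n$ agents draw a discarded set or fail. Give each of them a thin request from her mixture. The total on any item is at most $1-\delta\xi/200+O(\gamma A_0)\le1$.
\end{proof}

\subsection{A Bounded Shortage}\label{sec:bounded}

From now on $k<n/100$. If $k\ge X$, the helpers will be drawn at random, and if $k=0$ none are needed. In those cases let $U=\emptyset$ and exclude nobody. If $0<k<X$, we choose the helpers in advance, as follows.

A \emph{plan} is a list of at most $2k$ disjoint feasible bundles, each with positive gain and value in $[1-4\theta,2]$, whose total gain is at least $k$. The core of a bundle in a plan consists of its items worth more than $\theta$ and its item of $T$, if any.

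If $t_i\le\mu_i$, agent $i$ has $n$ disjoint feasible bundles with values in $[1,2]$. Their gains sum to at least $k$, so some of them form a plan. We search for a plan by enumerating the cores, solving a linear program for the remaining items, and applying Lemma~\ref{lem:round}. Items are deleted if a value exceeds $2$. If the search fails, then $\hat\mu_i>\mu_i$ and we restart.

Let the \emph{pool} consist of a sufficiently large constant number of agents with the smallest budgets. Many of their plans have the same length $r$ and the same sequence of gains. Lemma~\ref{lem:select} gives $r$ helpers with good requests. Their loose parts avoid $Z$, and the sets they hold have total gain at least $k$. Let $U$ be the union of the bundles in their plans.

Call an anchored bundle $P$ of agent $i$ \emph{spoiled} if $v_i((P\cap U)\setminus Z)>\theta$. An agent outside the pool is \emph{harmed} if her spoiled bundles have mass more than $\gamma L$.

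\begin{lemma}\label{lem:harmed}
A harmed agent has a good request that avoids $Z$ and has entries at most $\gamma/(2X)$.
\end{lemma}
\begin{proof}
Her budget is at least that of every helper, so $s(U)\le r^2B_i\le4X^2B_i$. On the other hand, $v_i(U\setminus Z)\ge\theta\gamma L=7KX^2$. The items of $U$ with $v_i(g)B_i<2s_g$ have total value at most $8X^2$. From the other items of $U\setminus Z$, greedily form at least $2KX^2$ disjoint sets with values in $[1,2)$. Each is feasible. A thin request from this family, with unit weights, has entries at most $A_0/(2KX^2)\le\gamma/(2X)$.
\end{proof}

If at least $\lceil k\rceil$ agents are harmed, dismiss the original helpers and reset $U=\emptyset$. Make $\lceil k\rceil$ harmed agents the helpers, with the requests of Lemma~\ref{lem:harmed}, and \emph{exclude} them from the random draws below. Otherwise keep the original helpers, and exclude the pool and the harmed agents.

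In both cases a bounded number of agents are excluded, and every other agent has spoiled mass at most $\gamma L$. Such an agent can use any item of an abundant kind.

\begin{lemma}\label{lem:portable}
Let $i$ be a non-excluded agent, and let $z$ lie in an abundant kind of hers. She has a good request that holds $z$, otherwise avoids $Z\cup U$, and has all other entries at most $2A_0/m_i(z)$.
\end{lemma}
\begin{proof}
Take an unspoiled bundle $P$ anchored at an item $z'$ of the same kind. If $P\setminus\{z'\}$ contains a large item, let $F$ consist of that item. Otherwise obtain $F$ from $P\setminus\{z'\}$ by deleting the part of largest size. In the latter case, since $s_{z'}\le B_i/2$,
\[
s(F)\le\tfrac67(B_i-s_{z'})\le B_i-s_{z'}-B_i/14\le B_i-s_z .
\]
In either case $(F\setminus U)\cup\{z\}$ is feasible and has value at least $2/3-2\theta$. The sets $F\setminus U$ form a family of mass at least $m_i(z)/2$ with loads at most $1$. Take a thin request from it and add $z$.
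\end{proof}

\subsection{Serving Everybody}

It remains to treat $k<n/100$. We serve most agents by sampling and then correct the outcome in three steps. The \emph{charge} of a request built from a thin request is the largest entry of that thin request. We will show that the charges sum to at most $\delta/10$.

For $z\in S$ define
\[
c_z=\frac1n\sum_{i:\,a_{iz}>0}\frac{a_{iz}}{m_i(z)} .
\]
Each kind of each agent contributes at most $1/n$ in total, so $\sum_zc_z\le C$.

\paragraph{Step 1: random draws.}
The tickets are the items of $S$ and $n-|S|=k+|T|/2$ blanks. Excluded agents draw nothing.

An agent $i$ with ticket $z$ draws nothing unless $z$ lies in an abundant kind of hers. If it does, she draws each trim anchored at $z$ with probability equal to its weight. If she draws one, she holds $z$.

The rest of her request is prepared separately for each abundant kind. Let $m$ be its mass. Take the trims of its unspoiled bundles anchored in $S$, and remove the anchor and $U$ from each. If this family has mass at least $\gamma m$, spread it with parameter $\gamma$. Otherwise discard it. The trims of this kind that are anchored in $S$ and get no request have mass at most $2\gamma m$.

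An agent with a blank uses her helper family, taken to be empty if $k<X$, and a pair family. The pair family is on her large items in $T\setminus U$, where $u_z$ is $1$ minus the load of her helper family on $z$. Multiply its weights by $1-\xi$, and discard it if its mass is below $K$. Spread the two families separately with parameter $\gamma$.

If her helper sets of gain $1/2$ have mass $a$, the two families have masses at most $k+a/2$ and $(|T|-a)/2$. So she can draw each set with probability equal to its weight divided by $n-|S|$. An agent who obtains a request from her helper family becomes a helper.

Every family spread here has mass at least $K$ and loads at most $1$, so its requests have entries at most $b(\gamma,\theta)$. By~\eqref{eq:slack} and~\eqref{eq:alpha}, with $\alpha_z=0$ if $k<X$, we have
\begin{equation}\label{eq:loads}
\lambda_g\le1-\delta/7\quad(g\notin Z),\qquad
\lambda_z\le\alpha_z+(1-\xi)(1-\alpha_z)\le1-\xi\eta/2\quad(z\in T).
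\end{equation}
Apply Lemma~\ref{lem:sample}. If an agent holds $z\in S$, but her trim has no request or its request fails, serve her with $z$ by Lemma~\ref{lem:portable}.

We claim that the following statements hold together with probability at least $1/2$.
\begin{enumerate}
\item[(a)] The charges in this step sum to $O(\gamma CA_0)$.
\item[(b)] The unheld items of $S$ satisfy $\sum c_z=O(\eta C)$.
\item[(c)] Only $O(\eta n)$ agents are unserved.
\item[(d)] If $k\ge X$, there are at most $2(1+\gamma)k$ helpers, and their total gain is at least $k-O(\gamma k)$.
\end{enumerate}

For (a), a kind of mass $m$ of a given agent causes a charge with probability at most $3\gamma m/n$. That charge is at most $2A_0/m$. For (b), each $z\in S$ is unheld with probability at most $2\eta$.

For (c), it remains to consider the blanks. The mass of an agent's two families falls short of $n-|S|$ by at most the sum of three terms: $\xi n$, the number of items of $T$ that are not large for her, and a quantity independent of $n$. By~\eqref{eq:reject}, the expected number of agents with a blank who draw nothing is $O(\xi n)$. Discarded sets and failures add $O(\gamma n)$.

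For (d), condition on the tickets. The drawn gains are independent and lie in $[0,1]$, and their sum has mean $k'$. By Chebyshev's inequality it is within $\gamma k$ of $k'$ with probability at least $0.9$. The expected gain lost to discarded sets and failures is $O(\gamma k)$.

Markov's inequality now proves the claim. We repeat the draws until (a)--(d) hold.

\paragraph{Step 2: completing the gain.}
If $k\ge X$, turn $O(\gamma k)$ further agents into helpers, until the total gain is at least $k$. Each abandons her previous request and takes a thin request from her helper family. The charges sum to $O(\gamma A_0)$. We choose the non-helpers whose tickets have the smallest $c_z$, counting blanks as zero. Thus (b) remains true.

In every case the helpers now have total gain at least $k$, and there are at most $n/40$ of them. By~\eqref{eq:loads}, the total of the requests on an item of $T$ is at most $1$. These items occur only in slots supported within $T$. Use a bipartite matching to replace these slots by distinct unit vectors. From now on, an item of $S\cup T$ is either held by one agent or unused.

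\paragraph{Step 3: special agents.}
Agent $i$ \emph{rejects} $z\in S\cup T$ if $z$ is not large for her, or if $z\in S$ and $a_{iz}<1/2$. She is \emph{special} if she is excluded or rejects more than $n/50$ items. By~\eqref{eq:reject}, there are $O(\xi n)$ special agents.

Serve the unserved special agents one at a time. Since $\omega(M)\le n$, such an agent has bundles $P$ with $\omega(P)\le1$ of mass at least $n/3-1$. Omit those that contain an item of $S\cup T$ held by a helper or a special agent, or a core item held in Section~\ref{sec:bounded}. Mass at least $n/4$ remains.

Take a thin request from the family of sets $P\setminus(S\cup T)$. Let her also hold $P\cap(S\cup T)$ for the corresponding $P$. The at most two previous holders of these items abandon their requests and become unserved. Each such operation has charge at most $4A_0/n$. Afterwards (b) and (c) still hold, and no unserved agent is special.

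\paragraph{Step 4: swaps.}
Every served agent holds items of $\omega$-weight at most $1$, and the helpers save at least $k$ in total. If $u$ agents are unserved, the unheld items therefore have weight at least
\[
(n-k)-(n-u-k)=u .
\]
Since $u$ is an integer, they contain $u$ disjoint positions. Match these positions arbitrarily to the unserved agents.

Let agent $i$ be matched to position $p$. At least $0.95n$ agents are served and are neither helpers nor special, and each of them holds a position. We choose one such agent $j$, not involved in an earlier swap. Agent $j$ will take $p$, and $i$ will take the position of $j$.

\begin{itemize}
\item Agent $i$ rejects at most $n/50$ items. At most $n/50$ further items $z\in S$ have $m_i(z)<n/(100C)$, since each of them has $a_{iz}\ge1/2$. She can take any position avoiding these items. A pair has no charge, and a single item has charge at most $200CA_0/n$ by Lemma~\ref{lem:portable}.
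\item If $p$ is a pair, both its items are large for all but $2\delta n$ agents. If $p$ is a single item $z$, then all but $2\eta n$ agents $j$ have $a_{jz}\ge1/2$ and $m_j(z)\ge L$. At most $n/10$ of those have $1/m_j(z)>20c_z$. Any other non-excluded agent among them can take $z$ with charge at most $40A_0c_z$.
\end{itemize}
These conditions and the $O(\eta n)$ earlier swaps rule out fewer than $n/2$ agents, so a suitable $j$ exists. By (b) and (c), the swaps have total charge $O(\eta CA_0)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $k\ge n/100$ is Lemma~\ref{lem:linear}. Otherwise, Steps 1--4 give every agent a good request. The charges, including those from Lemma~\ref{lem:harmed}, sum to $O(\eta CA_0)$. This is at most $\delta/10$, because $\eta\le\delta/R$ and $c_0$ is large.

An item of $S\cup T$, or a core item held by a helper chosen in advance, occurs in at most one request. On any other item of $U$, the total is at most $1-\theta+\delta/10$. On every remaining item it is at most $1-\delta/7+3\gamma+\delta/10$. Both bounds are at most $1$, so Lemma~\ref{lem:round} gives the required allocation.

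For fixed $\epsilon$, all families have polynomially many sets and all enumerations have polynomial size. Each random stage succeeds with probability at least $1/2$, and its success can be checked. The expected running time is therefore polynomial.
\end{proof}

\section{Two Consequences}\label{sec:cons}

\subsection{Any Number of Agents}

\begin{corollary}
There is an absolute constant $c>0$ such that every instance without bulky items has a budget-feasible $(1/2+c)$-MMS allocation, computable in expected polynomial time.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon=1/12$ when $n\ge n_0$, where we may take $n_0\ge2$. For $n<n_0$ we use Hummel's lone-divider argument~\cite{Hum}, which gives $\alpha=n/(2n-1)\ge1/2+1/(4n_0)$.

We recall it briefly. The remaining agent with the smallest budget proposes one bundle per remaining agent, each worth at least $\alpha$ times her share. By Hall's theorem, some nonempty set of these bundles can be given to agents who accept them so that no unserved agent accepts any of them. The allocated bundles fit every remaining budget. Hence, after $j\le n-1$ allocations, a remaining agent $i$ has lost total value at most $j\alpha\mu_i\le(j+1)(1-\alpha)\mu_i$. At least $n-j$ bundles of her maximin partition still have value $\alpha\mu_i$, and the process continues.

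For $n<n_0$, enumerating the valuable items of each bundle and applying Lemma~\ref{lem:round} approximates both the shares and this allocation to any fixed accuracy. So $c=1/(8n_0)$ works.
\end{proof}

\subsection{Arbitrary Items}

\begin{corollary}
For fixed $\epsilon>0$, every instance with at least $n_0(\epsilon)$ agents has a $(2/3-\epsilon)$-MMS allocation in which each bundle is feasible after removing at most one item. It can be found in expected polynomial time.
\end{corollary}
\begin{proof}
The absence of bulky items was used only to make pairs of large items feasible, and for the size classes and size bound in Lemma~\ref{lem:portable}. Run the same algorithm with kinds defined by value alone. A request arising from a pair yields two individually feasible items, and possibly some items of size zero. A request from Lemma~\ref{lem:portable} is feasible without $z$. All other requests remain feasible, and the bounds on values and loads are unchanged.
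\end{proof}

\section{Conclusion and Future Directions}

For many agents and no bulky items, the fraction of the maximin share that can be guaranteed in polynomial time has threshold $2/3$, assuming $\mathsf{NP}\ne\mathsf{RP}$. The main remaining question is whether this holds with bulky items and exact budgets. Two large items may then fail to fit together, so the shortage is no longer a single number. It is also open whether $2/3$ can be guaranteed for every $n$. Finally, our tightness result is computational. The best ratio that exists for all sufficiently large $n$ without bulky items lies between $2/3$ and $10/11$, and we do not know its value.

\end{document}
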